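\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Score-Based Multi-Battle Contests:\\ Exact Budget Ratios from Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with fixed budgets fight a sequence of battles, each of which is an auction with real bids, until a stopping rule names the final winner.
The optimal budget ratio is the least ratio of budgets at which the first player can force a win.
It obeys a nonlinear recurrence, which Cheng, Chen and Hon solved for two families of stopping rules.

We solve it for every bounded \emph{score-based} contest, in which play stops when the number of wins crosses an upper or a lower cutoff that may depend arbitrarily on time.
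The ratio equals the odds of losing when the battles are decided by coin tosses and each toss sequence carries an explicit, possibly signed, weight.
One formula covers first-price, all-pay, taxman and Richman auctions.
For first-price auctions it is a quotient of two lattice path counts, and such a formula can fail once the stopping rule remembers the previous battle.
For first-price and all-pay auctions we also find the exact budget needed to keep any quota of wins forever.
For first-price auctions with battle values chosen online from $[0,1]$, we show that the best deficit a player can guarantee with equal budgets over $T$ turns lies between $\sqrt{T+3}-3$ and $\sqrt{T+3}-1$.
\end{abstract}

\section{Introduction}
Patent races, playoff series and primary elections are decided by many battles fought one after another \cite{HV,KK}.
When a contestant has a fixed budget and cares only about the final victory, her basic question is how much money guarantees it.
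The answer depends on the \emph{payment rule} of a single battle and on the \emph{stopping rule} of the whole contest.
Stopping rules vary widely. A contest may go to the first player with $n$ wins, end early under a mercy rule, or eliminate a contestant who misses a milestone.

Cheng, Chen and Hon \cite{CCH} studied this question through the \emph{optimal budget ratio} (OBR), the least ratio of budgets with which player $P_1$ beats an opponent $P_2$ who sees her bids.
They obtained closed forms for races, and for contests in which $P_1$ must never trail, or never trail by more than a given amount.
The latter arise when $P_2$ chooses the value of each battle from $\{0,1\}$.
Remarkably, never trailing costs a bounded amount: the OBR tends to $3$ for first-price auctions and to $4$ for all-pay auctions.
These closed forms are checked by induction against a nonlinear recurrence.
The check does not show why they exist, or what to expect under another stopping rule.

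There is one payment rule for which a general answer is known.
If the winner of each auction pays the loser, the OBR equals the odds that $P_1$ loses when every battle is decided by a fair coin \cite{LLPU,LLPSU}.
This is the random-turn theorem for \emph{Richman} games.
When some or all of the money leaves the game, Avni, Henzinger and \v{Z}ikeli\'c \cite{AHZ} remark that such a connection ``is not known and is unlikely to exist'' for reachability games on graphs.
In this paper we show that it does exist for all bounded contests that are decided by cutoffs on the score.

Section~2 gives the model and analyzes one battle.
Section~3 proves the main theorem.
Sections~4 and~5 treat unbounded contests and general value sets, and Section~6 concludes.

\subsubsection*{Our Results.}
Let the loser of a battle pay a fraction $\alpha$ of her own bid and receive a fraction $\tau$ of the winning bid.
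Take any bounded score-based contest and replace its battles by coin tosses.
Keep tossing after the winner is known, holding the score between the cutoffs, and call a toss \emph{surplus} if it would push the score outside them.
Give each toss sequence the weight
\[
(\tau-\alpha)^{\#\text{surplus wins}}\;\tau^{\#\text{surplus losses}}.
\]
Our main result, Theorem~\ref{thm:main}, states that for all $\alpha,\tau\in[0,1]$,
\[
\mathrm{OBR}=\frac{\text{total weight of the sequences that $P_1$ loses}}{\text{total weight of the sequences that $P_1$ wins}}.
\]
For Richman auctions every weight is $1$, and we recover the random-turn theorem for these contests.
For first-price auctions, the OBR is the odds of losing \emph{conditioned on no surplus toss}, which is a quotient of two lattice path counts.
In the never-trail contest, one plus the OBR is then a quotient of consecutive Catalan numbers, which explains the limit $3=4-1$.
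We also obtain closed forms for both contests of \cite{CCH} at every $\alpha$; these were given there for $\alpha\in\{0,1\}$.
The restriction to score-based rules matters. If two consecutive losses eliminate $P_1$, the first-price OBR has exponentially many digits (Proposition~\ref{prop:memory}).

Next we consider contests that may last forever, with endless play counted for $P_1$.
For $\tau=0$, any $\alpha$ and any real $s>0$, we find the exact OBR for keeping at least $s$ wins per loss at all times, with any handicap (Theorem~\ref{thm:quota}).
For an integer $s$ and no handicap it is $\alpha+s(1+1/s)^{s+1}-1$.

Finally, for first-price auctions, we let $P_2$ choose the battle values from a general set.
If the values lie in $[0,1]$, and $d\le T$ is a positive integer of the same parity as $T$, then keeping the deficit below $d$ for $T$ turns costs exactly what it costs with values in $\{0,1\}$ (Theorem~\ref{thm:values}).
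With values $\{0,1,\dots,2^m\}$, the OBR for not finishing behind tends to exactly $m+3$ (Theorem~\ref{thm:log}).

\subsubsection*{Related Work.}
The closest work is \cite{CCH}, whose model and formulas are our starting point.
Our contests are also bidding games in the sense of Lazarus et al.\ \cite{LLPU,LLPSU}, who call first-price payments to a bank \emph{poorman} bidding and introduce \emph{taxman} bidding.
The recurrence for one battle is due to them for $\alpha=0$ and appears in \cite{CCH} for $\tau=0$; see \cite{AIT} for all-pay games on graphs.
Closed forms for races and short tugs-of-war with integer bids appear in \cite{AMSTZ}.
Klumpp, Konrad and Solomon \cite{KKS} study budgeted majority contests with noisy battles.

For \emph{mean-payoff} objectives, connections with biased coins are known under poorman, taxman and all-pay bidding \cite{AHI,AHZ,AJZ}.
They determine long-run shares, which correspond to the limit of Theorem~\ref{thm:quota} as the handicap grows.
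Fikioris et al.\ \cite{FKKMT} show that a simple pacing algorithm wins its budget share of $T$ auctions up to $O(\sqrt T)$.

Two of our ideas have counterparts elsewhere.
Solving a nonlinear recurrence by a quotient of solutions of a linear one is the idea of the Cole--Hopf transformation for Burgers' equation \cite{Hopf,Cole}, which has discrete versions \cite{Hirota}.
The argument of Section~5 resembles the optimality of bold play under a house limit \cite{DS,Wilkins}.

\section{Preliminaries}

\subsection{The Game Model}

\noindent{\bf Battles: }
Players $P_1$ and $P_2$ have budgets $b_1$ and $b_2$.
In each battle, each player bids a nonnegative real number not exceeding her budget.
The higher bid wins, and $P_1$ wins ties.
The winner pays her bid.
The loser pays $\alpha$ times her own bid and receives $\tau$ times the winning bid, where $\alpha,\tau\in[0,1]$ are fixed.
The case $\alpha=\tau=0$ is the first-price auction, $\tau=0$ is the all-pay auction with all-pay ratio $\alpha$, and $\alpha=0$ is the taxman auction, which for $\tau=1$ is the Richman auction.
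We write
\[
\sigma=\tau-\alpha\in[-1,1].
\]
The words \emph{win} and \emph{loss} refer to $P_1$ unless stated otherwise.

\medskip
\noindent{\bf Stopping rules: }
The \emph{score} is $(t,w)$ when $P_1$ has won $w$ of the first $t$ battles.
A \emph{score-based contest} is given by arbitrary integers $\underline c_t<\overline c_t$ for $t\ge1$.
It stops as soon as $w\ge\overline c_t$, with $P_1$ the winner, or $w\le\underline c_t$, with $P_2$ the winner.
It is \emph{bounded} if its length is bounded.
We assume that both results are possible.
For example, in the $(i,j)$-\emph{race}, $P_1$ must collect $i$ wins before she suffers $j$ losses.

\subsection{Problem Definition}
As in \cite{CCH}, $P_2$ sees each bid of $P_1$ before making her own, and leftover money has no value.
The OBR of a position is the infimum of the ratios $b_1/b_2$ at which $P_1$ can force a win.
It is $0$ where she is sure to win and $\infty$ where she is sure to lose.

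The following lemma combines the one-step analyses of \cite{LLPSU,CCH}.
Think of $x$ and $y$ as the OBRs after a loss and after a win.
Primes denote the budgets after the battle.

\begin{lemma}\label{lem:battle}
Let $0\le y\le x\le\infty$, with $y<\infty$ and $x+\sigma\ge0$. Put
\[
r=\frac{x-y}{1+\sigma+x+\tau y}\quad(r=1\text{ if }x=\infty),\qquad \Phi=\Phi(x,y)=y+(1+\tau y)\,r .
\]
Then $y\le\Phi\le x$ and $\Phi+\sigma\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] If $b_1\ge\Phi b_2$, the bid $rb_2$ is legal. It leads either to a win with $b_1'\ge yb_2'$, or to a loss with $x<\infty$ and $b_1'\ge xb_2'$.
\item[(ii)] If $b_1<\Phi b_2$, then $P_2$ can answer any bid so as to produce either a win with $b_1'<yb_2'$, or a loss with $x=\infty$ or $b_1'<xb_2'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $1+\sigma\ge0$, we have $0\le r\le1$. The definitions give
\begin{equation}\label{eq:balance}
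\Phi-r=y(1+\tau r),\qquad\text{and}\qquad \Phi+\sigma r=x(1-r)\ \text{ if }x<\infty .
\end{equation}
For finite $x$, this yields $\Phi=x-(x+\sigma)r\le x$ and $\Phi+\sigma=(x+\sigma)(1-r)\ge0$.
For $x=\infty$, we have $\Phi\ge1\ge-\sigma$.

(i) The bid is legal because $r\le\Phi$.
After a win, $b_1'\ge(\Phi-r)b_2$ and $b_2'\le(1+\tau r)b_2$.
A loss requires $r<1$, hence $x<\infty$, and then $b_1'\ge(\Phi+\sigma r)b_2$ and $b_2'\le(1-r)b_2$.
Now apply \eqref{eq:balance}.

(ii) Scale so that $b_2=1$, and let $P_1$ bid $\beta$.
If $\beta\ge r$, then $P_2$ bids $0$, and $b_1'<\Phi-r\le y(1+\tau\beta)=yb_2'$.
If $\beta<r$, then $P_2$ bids $\beta+\epsilon$.
For finite $x$ we have $b_1+(x+\sigma)\beta<\Phi+(x+\sigma)r=x$, that is, $b_1+\sigma\beta<x(1-\beta)$.
So $b_1'<xb_2'$ for small $\epsilon>0$.
\end{proof}

For first-price auctions, $\Phi$ becomes
\[
\Psi(x,y)=\frac{x(1+y)}{1+x},\qquad \Psi(\infty,y)=1+y ,
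\]
which is nondecreasing in both arguments for $x\ge0$ and $y\ge-1$.

\section{Finding the Optimal Budget Ratio: Bounded Contests}
Fix a bounded score-based contest. We first put it in a normal form.
Call a reachable score \emph{won} if all continuations from it end in favour of $P_1$, \emph{lost} if none does, and \emph{open} otherwise.

\begin{lemma}\label{lem:board}
There are $T\ge1$ and integer sequences $(\ell_t)_{t=0}^T$ and $(u_t)_{t=0}^T$, both starting at $0$ and with increments in $\{0,1\}$, such that $\ell_t\le u_t$ for $t<T$, $\ell_T=u_T+1$, and the open scores are the $(t,w)$ with $\ell_t\le w\le u_t$.
Play leaves the open scores either at a won score $(t,u_t+1)$ or at a lost score $(t,\ell_t-1)$.
\end{lemma}
\begin{proof}
A continuation that wins from $(t,w)$ also wins from $(t,w+1)$.
Hence a win at an open score cannot lead to a lost score, since both successors would then be lost.
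Likewise, a loss at an open score cannot lead to a won score.

Suppose that the open scores at time $t$ form the interval $[\ell_t,u_t]$.
Every open score at time $t+1$ follows an open score, so it lies in $[\ell_t,u_t+1]$.
Each interior point of this interval is reached from open scores both by a win and by a loss, so it is open.
The upper endpoint is open or won, and the lower endpoint is open or lost.
Remove the endpoints that are not open to define $\ell_{t+1}$ and $u_{t+1}$, and let $T$ be the first time at which nothing remains.
\end{proof}

For $\ell_t\le w\le u_t$, let $f_t(w)$ be the OBR at $(t,w)$. Put $f_t(\ell_t-1)=\infty$ and $f_t(u_t+1)=0$.

\begin{lemma}\label{lem:rec}
At every open score, $x=f_{t+1}(w)$ and $y=f_{t+1}(w+1)$ satisfy the hypotheses of Lemma~\ref{lem:battle}, and $f_t(w)=\Phi(x,y)$.
Moreover, $P_1$ can force a win exactly when $b_1\ge f_t(w)\,b_2$.
\end{lemma}
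\begin{proof}
We use backward induction on $t$, and also show that $f_t$ is nonincreasing, which is clear for $t=T$.
The score after a win is open or won, so $y<\infty$.
The score after a loss is open or lost, so $x+\sigma\ge0$.
Also $y\le x$ by induction.
Lemma~\ref{lem:battle} now gives the claims at $(t,w)$.
If $(t,w)$ and $(t,w+1)$ are both open, it also gives $f_t(w+1)\le f_{t+1}(w+1)\le f_t(w)$.
\end{proof}

\subsection{Analysis for General Payments}

\subsubsection*{Weighted Coin Tossing.}
Read a sequence $\omega\in\{0,1\}^T$ as the results of $T$ battles, with $1$ for a win.
The \emph{deciding toss} is the first one after which the score is not open. It determines whether $\omega$ is \emph{winning} or \emph{losing}.
We run a counter through all $T$ tosses: $z_0=0$, and
\[
z_t=\text{the point of $[\ell_t,\,u_t+1]$ nearest to }z_{t-1}+\omega_t .
\]
Before the deciding toss, $z_t$ is simply the number of wins.
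A toss \emph{strictly after} the deciding toss is a \emph{surplus win} if $z_{t-1}+\omega_t>u_t+1$, and a \emph{surplus loss} if $z_{t-1}+\omega_t<\ell_t$.
The \emph{weight} of $\omega$ is
\[
\sigma^{\#\text{surplus wins}}\;\tau^{\#\text{surplus losses}}\qquad(0^0=1).
\]
Let $W$ and $L$ be the total weights of the winning and of the losing sequences.

As an example, suppose that $P_1$ must reach two wins without ever trailing.
Here $T=3$, and the counter is confined to $[1,2]$, $[1,2]$ and $\{2\}$ at times $1$, $2$ and $3$.
The winning sequences $111,110,101$ have weights $\sigma,1,1$.
The losing sequences $100,011,010,001,000$ have weights $1,\sigma,1,1,\tau$.
So $L/W=(3+\sigma+\tau)/(2+\sigma)$.
This is $3/2$ for first-price auctions and $2$ for all-pay auctions with $\alpha=1$, as in \cite{CCH}, and $5/3$ for Richman auctions.

To compute $W$ and $L$ in general, we use three tables.
For $\ell_t\le z\le u_t+1$, let $H_t(z)$ be the total weight of the last $T-t$ tosses, given that the contest is already decided and $z_t=z$.
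Extend each row by
\begin{equation}\label{eq:bdry}
H_t(\ell_t-1)=\tau H_t(\ell_t),\qquad H_t(u_t+2)=\sigma H_t(u_t+1).
\end{equation}
Splitting on the next toss gives
\begin{equation}\label{eq:pascal}
H_T(\ell_T)=1,\qquad H_t(z)=H_{t+1}(z)+H_{t+1}(z+1)\quad(t<T,\ \ell_t\le z\le u_t+1).
\end{equation}
Next, define $W_t(w)$ and $L_t(w)$ for $\ell_t-1\le w\le u_t+1$ by
\begin{equation}\label{eq:WL}
(W_t,L_t)(w)=
\begin{cases}
\bigl(H_t(u_t+1),\,0\bigr)& w=u_t+1,\\
\bigl(0,\,H_t(\ell_t)\bigr)& w=\ell_t-1,\\
(W_{t+1},L_{t+1})(w)+(W_{t+1},L_{t+1})(w+1)&\ell_t\le w\le u_t.
\end{cases}
\end{equation}
The deciding toss leaves the counter at $u_t+1$ if it is a win and at $\ell_t$ if it is a loss.
Hence $W=W_0(0)$ and $L=L_0(0)$.

\begin{lemma}\label{lem:positive}
At every open score, $W_t(w)\ge1$.
\end{lemma}
\begin{proof}
At most one of the two terms in \eqref{eq:pascal} comes from \eqref{eq:bdry}. In that case their sum is $1+\tau$ or $1+\sigma$ times the other term.
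So $H_t(z)\ge0$ on $[\ell_t,u_t+1]$, and all $W_t(w)$ are nonnegative.
The open score at time $T-1$ has $W_{T-1}(w)=1$, and every earlier open score has an open successor.
\end{proof}

The next lemma ties together the weights at neighbouring scores.
It is the reason why the linear recurrence \eqref{eq:WL} solves the nonlinear recurrence of Lemma~\ref{lem:rec}.

\begin{lemma}\label{lem:key}
For $0\le t\le T$ and $\ell_t-1\le w\le u_t+1$,
\[
W_t(w)+\tau L_t(w)=H_t(w),\qquad L_t(w)+\sigma W_t(w)=H_t(w+1).
\]
\end{lemma}
\begin{proof}
For $w=u_t+1$ and $w=\ell_t-1$, both identities follow from \eqref{eq:bdry} and \eqref{eq:WL}. This covers $t=T$.
If $(t,w)$ is open, add the identities at $(t+1,w)$ and $(t+1,w+1)$.
The left sides sum as required by \eqref{eq:WL}.
So do the right sides, because \eqref{eq:pascal} applies to both $z=w$ and $z=w+1$.
\end{proof}

\subsubsection*{Getting OBR from the Weights.}

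\begin{theorem}\label{thm:main}
For every bounded score-based contest and all $\alpha,\tau\in[0,1]$,
\[
\mathrm{OBR}=\frac{L}{W}.
\]
More generally, $f_t(w)=L_t(w)/W_t(w)$ at every open score.
If $b_1\ge(L/W)\,b_2$, then $P_1$ wins by bidding, at each open score, the fraction
\[
\frac{f_t(w)-f_{t+1}(w+1)}{1+\tau f_{t+1}(w+1)}
\]
of the current budget of $P_2$.
\end{theorem}
\begin{proof}
We use backward induction on $t$. Fix an open score $(t,w)$.
Let $x,W^-,L^-$ be the values of $f_{t+1},W_{t+1},L_{t+1}$ at $w$, and let $y,W^+,L^+$ be their values at $w+1$.
We have $L^+=yW^+$. This holds by induction if $(t+1,w+1)$ is open, and both sides vanish if it is won.
By Lemma~\ref{lem:key},
\begin{equation}\label{eq:tie}
L^-+\sigma W^-=H_{t+1}(w+1)=W^++\tau L^+=(1+\tau y)W^+ .
\end{equation}
Also $W_t(w)=W^-+W^+>0$ by Lemma~\ref{lem:positive}.

If $(t+1,w)$ is lost, then $W^-=0$, and \eqref{eq:tie} gives
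\[
\frac{L_t(w)}{W_t(w)}=\frac{L^++L^-}{W^+}=y+(1+\tau y)=\Phi(\infty,y).
\]
If $(t+1,w)$ is open, then $L^-=xW^-$, and \eqref{eq:tie} reads $(x+\sigma)W^-=(1+\tau y)W^+$. Hence
\[
\frac{L_t(w)}{W_t(w)}=y+(x-y)\,\frac{W^-}{W^-+W^+}=y+(x-y)\,\frac{1+\tau y}{1+\sigma+x+\tau y}=\Phi(x,y).
\]
In both cases, Lemma~\ref{lem:rec} identifies the result with $f_t(w)$.
The stated fraction is the number $r$ of Lemma~\ref{lem:battle}.
\end{proof}

When $\alpha\le\tau$, the weights are nonnegative and define a probability distribution on toss sequences.
The share of the total money that $P_1$ needs is then her probability of losing.

\subsection{Analysis for First-Price Auctions}
For $z\in\{0,1\}$, a \emph{path from $z$} is a sequence $z=z_0,z_1,\dots,z_T$ with increments in $\{0,1\}$ and $\ell_t\le z_t\le u_t+1$ for all $t$.
Let $N_z$ be the number of paths from $z$.

\begin{corollary}\label{cor:first}
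For first-price auctions, the OBR of every bounded score-based contest is $N_1/N_0$.
In particular, its numerator and denominator are at most $2^T$, and it can be computed with $O(T^2)$ additions of integers of at most $T+1$ bits.
\end{corollary}
\begin{proof}
When $\sigma=\tau=0$, equations \eqref{eq:bdry} and \eqref{eq:pascal} count paths, so $H_0(z)=N_z$.
Lemma~\ref{lem:key} gives $W=H_0(0)$ and $L=H_0(1)$.
\end{proof}

For the $(i,j)$-race, $T=i+j-1$, and the OBR is $\binom{T}{i-1}/\binom{T}{i}=i/j$.

In the \emph{never-trail contest}, $P_1$ must reach $n$ wins without ever having fewer wins than losses.
This is the game of \cite{CCH} with value set $\{0,1\}$ and $2n-1$ or $2n$ turns.
Here $T=2n-1$, $\ell_t=\lceil t/2\rceil$ and $u_t=\min(t,n-1)$.
The sequences $2z_t-t$ are the nonnegative $\pm1$ walks from $0$ or $2$ to $1$.
Hence $N_0=C_n$ and $N_0+N_1=C_{n+1}$, where $C_n$ is the $n$th Catalan number.
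The OBR is $C_{n+1}/C_n-1=3n/(n+2)$, in agreement with \cite{CCH}.

\subsection{Analysis for All-Pay and Taxman Auctions}

\begin{corollary}\label{cor:closed}
For all $\alpha,\tau\in[0,1]$, the OBR of the $(i,j)$-race, with $T=i+j-1$, is
\[
\sum_{k<i}\binom Tk\tau^{\,i-1-k}\Bigm/\sum_{k\ge i}\binom Tk(\tau-\alpha)^{k-i}.
\]
For $\tau=0$ and all $\alpha\in[0,1]$, the OBR of the never-trail contest is $\alpha+A_1/A_0$, where
\[
A_z=\sum_{k\ge0}(-\alpha)^k\left[\binom{2n-1}{n+k-z}-\binom{2n-1}{n+k+z+1}\right].
\]
\end{corollary}
\begin{proof}
In the race, a sequence with $k\ge i$ wins has $k-i$ surplus tosses, all of them wins.
A sequence with $k<i$ wins has $i-1-k$ surplus tosses, all of them losses.

For $\tau=0$, Lemma~\ref{lem:key} gives $L/W=\alpha+H_0(1)/H_0(0)$.
In the never-trail contest, a sequence contributes to $H_0(z)$ only if its $\pm1$ walk from $2z$ stays nonnegative.
If that walk ends at $2k+1$, the sequence has $k$ surplus wins.
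The reflection principle now gives $H_0(z)=A_z$.
\end{proof}

The following comparison is used in Section~4.

\begin{lemma}\label{lem:shift}
Let $\tau=0$. Then $\Phi(x,y)-\alpha=\Psi(x-\alpha,y-\alpha)$, and the OBR of the $(i,j)$-race is at least $\alpha+(i-1)/j$.
\end{lemma}
\begin{proof}
For finite $x$, the identity is $\Phi+\sigma=(x+\sigma)(1-r)$ written out; for $x=\infty$ it is immediate.
So $f_t(w)-\alpha$ obeys a monotone recurrence that does not involve $\alpha$, with boundary values $\infty$ and $-\alpha$.
It is therefore nonincreasing in $\alpha$.
At $\alpha=1$, Corollary~\ref{cor:closed} gives the OBR $\binom T{i-1}/\binom{T-1}{i-1}=1+(i-1)/j$ for the race.
\end{proof}

\subsection{Further Discussion}

\subsubsection*{The Tutte Polynomial.}
By \eqref{eq:bdry} and \eqref{eq:pascal}, $H_0(z)$ is a sum over the paths from $z$.
Each rising step along the lower boundary $(\ell_t)$ contributes a factor $1+\tau$, and each flat step along the upper boundary $(u_t+1)$ contributes a factor $1+\sigma$.
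The sets of rising steps of these paths are the bases of a lattice path matroid $M_z$.
Bonin, de Mier and Noy \cite[Theorem 5.4]{BMN} show that the generating function of these two kinds of boundary steps is the Tutte polynomial $\mathcal T(M_z)$; their statement becomes ours after a half turn of the picture.
Lemma~\ref{lem:key} and Theorem~\ref{thm:main} therefore give
\[
\frac{\mathrm{OBR}+\sigma}{1+\tau\,\mathrm{OBR}}=\frac{\mathcal T(M_1;\,1+\tau,\,1+\sigma)}{\mathcal T(M_0;\,1+\tau,\,1+\sigma)} .
\]
Thus the stopping rule selects the matroids, and the payment rule selects the point of evaluation.
First-price, standard all-pay and Richman auctions are the points $(1,1)$, $(1,0)$ and $(2,2)$.

\subsubsection*{Rules with Memory.}
Our proof uses the fact that a win followed by a loss leads to the same position as a loss followed by a win.
Without this, the OBR need not be a quotient of two counts of toss sequences.

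\begin{proposition}\label{prop:memory}
Suppose that $P_1$ needs $n\ge2$ wins and is eliminated by two consecutive losses, so that there are at most $2n$ battles.
For first-price auctions, the numerator of the OBR in lowest terms is at least $3^{2^{n-1}}$.
\end{proposition}
\begin{proof}
Let $\rho_n$ be the OBR, with $\rho_0=0$.
After one loss, $P_1$ must win the next battle, so she needs $1+\rho_{n-1}$.
By Lemma~\ref{lem:battle}, $\rho_n=\Psi(1+\rho_{n-1},\rho_{n-1})$.
If $\rho_{n-1}=a/c$ in lowest terms, then $\rho_n=(a+c)^2/\bigl(c(a+2c)\bigr)$.
This is again in lowest terms, since $a+c$ is coprime to both $c$ and $a+2c$.
So $\rho_2=9/10$, and each later numerator is at least the square of the previous one.
\end{proof}

\section{Finding the Optimal Budget Ratio: Unbounded Contests}
We now allow the contest to last forever, and count endless play as a victory for $P_1$.
In the $N$th \emph{truncation}, $P_1$ is declared the winner if there is no decision after $N$ battles.
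Truncations are bounded and score-based, so the next lemma extends Theorem~\ref{thm:main} by a limit.

\begin{lemma}\label{lem:limit}
At each reachable score, the OBR is the nondecreasing limit of the OBRs of the truncations.
It satisfies the recurrence of Lemma~\ref{lem:rec} wherever it is finite and a defeat is still possible.
\end{lemma}
\begin{proof}
Longer truncations are harder for $P_1$, and the full contest is harder still.
So the limit $F$ exists and is a lower bound on the OBR.
A score at which $F$ is finite and a defeat is possible is open in all long truncations.
There, the hypotheses of Lemma~\ref{lem:battle} and the recurrence pass to the limit, because $\Phi$ is continuous, also at $x=\infty$.
By Lemma~\ref{lem:battle}(i), $P_1$ can keep $F<\infty$ and $b_1\ge Fb_2$ for as long as a defeat is possible. Hence she is never defeated.
\end{proof}

Fix reals $s>0$ and $k\ge0$. In the \emph{quota contest}, $P_1$ must keep her \emph{slack}
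\[
k+\#\text{wins}-s\cdot\#\text{losses}
\]
nonnegative forever.
The case $s=1$ is the bounded falling behind of \cite{CCH} with no limit on the number of turns.

Consider the mean-zero random walk with steps $+1$ and $-s$, taken with probabilities $p=s/(1+s)$ and $q=1/(1+s)$.
For $e\ge0$, put
\[
h(e)=e-\mathrm E\,[\text{first negative position of the walk started at }e],
\]
and put $h(e)=0$ for $e<0$. For $e\ge0$, conditioning on the first step gives
\begin{equation}\label{eq:harm}
h(e)=p\,h(e+1)+q\,h(e-s).
\end{equation}
We also have $e<h(e)\le e+s$, and hence $h(e)\ge p$ by \eqref{eq:harm}.

\begin{theorem}\label{thm:quota}
For $\tau=0$ and all $\alpha\in[0,1]$, the OBR of the quota contest is
\[
\alpha+s\,\frac{h(k+s+1)}{h(k)} .
\]
\end{theorem}
\begin{proof}
For $e\ge0$, let $\alpha+g(e)$ be the OBR at slack $e$, and let $G(e)=s\,h(e+s+1)/h(e)$. Put $g(e)=G(e)=\infty$ for $e<0$.
The function $g$ is nonincreasing.
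By the bounds on $h$, the function $G$ has a finite supremum $M$ on $[0,\infty)$ and tends to $s$.
For $e\ge0$, equation \eqref{eq:harm} gives
\[
1+G(e+1)=\frac{h(e+s+1)}{q\,h(e+1)},\qquad \frac{G(e-s)}{1+G(e-s)}=\frac{p\,h(e+1)}{h(e)},
\]
where the left side of the second identity is read as $1$ if $e<s$. Multiplying, we get
\begin{equation}\label{eq:stat}
G(e)=\Psi\bigl(G(e-s),\,G(e+1)\bigr).
\end{equation}

We first show that $s\le g\le G$.
In a truncation, the OBR minus $\alpha$ equals $-\alpha$ at won scores, and obeys the recurrence $\Psi$ at open scores by Lemma~\ref{lem:shift}.
By \eqref{eq:stat} and backward induction, it is at most $G$.
Lemma~\ref{lem:limit} now shows that $g\le G$, and that $g$ also satisfies \eqref{eq:stat}.
On the other hand, a player who keeps the quota from slack $e$ wins the $(i,j)$-race with $i=\lceil sj-e\rceil$, for every large $j$.
So $g(e)\ge(i-1)/j$ by Lemma~\ref{lem:shift}, and letting $j\to\infty$ gives $g\ge s$.

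Let $\lambda=\sup_{e\ge0}G(e)/g(e)$, which is finite, and suppose that $\lambda>1$.
We show by induction on $j$ that the supremum over $[0,js)$ is less than $\lambda$.
Write $x=g(e-s)$ and $y=g(e+1)$, so that $y\le x$. If $e<s$, then
\[
\frac{G(e)}{g(e)}\le\frac{1+\lambda y}{1+y}\le\frac{1+\lambda M}{1+M}<\lambda .
\]
If $G/g\le\mu<\lambda$ on $[0,js)$ and $s\le e<(j+1)s$, then
\[
\frac{G(e)}{g(e)}\le\frac{\mu(1+x)}{1+\mu x}\cdot\frac{1+\lambda y}{1+y}\le\frac{\mu(1+\lambda x)}{1+\mu x}\le\lambda-\frac{\lambda-\mu}{1+\mu M}.
\]
This completes the induction.
But $G/g\le G/s\to1$ at infinity, so the supremum over $[0,\infty)$ is also less than $\lambda$, a contradiction.
Hence $g=G$.
\end{proof}

\begin{corollary}
Let $\tau=0$ and $k=0$. The OBR of the quota contest is $\alpha+1+2s$ if $1/s$ is an integer, and $\alpha+s(1+1/s)^{s+1}-1$ if $s$ is an integer.
\end{corollary}
\begin{proof}
If $1/s$ is an integer, a walk started at a nonnegative multiple $e$ of $s$ first becomes negative at $-s$, so $h(e)=e+s$.
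If $s$ is an integer, \eqref{eq:harm} gives $h(s)=p^{-s}h(0)$ and then $h(s+1)=(p^{-s-1}-1/s)\,h(0)$.
\end{proof}

\section{Finding the Optimal Budget Ratio: General Value Sets}
In this section all auctions are first-price.
There are $T$ turns. Before each turn, $P_2$ announces its value, chosen from a set $V$.
The \emph{deficit} is the total value collected by $P_2$ minus that collected by $P_1$, and $P_1$ wants the final deficit to be less than a given bound.
Her \emph{margin} is this bound minus the current deficit.

Such a game is not score-based.
Our approach is to interpolate the solution for unit values, and to use concavity to show that other values do not help $P_2$.
We describe a ratio $f$ by the corresponding share $\gamma=1/(1+f)$ of $P_2$.
If $\gamma^-$ and $\gamma^+$ are the shares for $x$ and $y$, then $\Psi(x,y)=(1-\gamma^-)/\gamma^+$.
So $\Psi(x,y)\le f$ is equivalent to
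\begin{equation}\label{eq:share}
(1-\gamma)\,\gamma^++\gamma\,\gamma^-\ge\gamma .
\end{equation}

\begin{lemma}\label{lem:concave}
Let $d>0$ and $\gamma\in[0,1]$. Let $K$ be zero on $(-\infty,0]$, and increasing and concave on $[0,d+1]$.
If \eqref{eq:share} holds with $\gamma^\pm=K(d\pm v)$ for $v=0$ and for $v=\min(d,1)$, then it holds for all $v\in[0,1]$.
\end{lemma}
\begin{proof}
The left side is concave in $v$ on $[0,\min(d,1)]$, and nondecreasing in $v$ on $[\min(d,1),1]$.
\end{proof}

\begin{theorem}\label{thm:values}
Consider first-price auctions with $\{0,1\}\subseteq V\subseteq[0,1]$, and let $0<d\le T$.
Then $P_1$ can force a final deficit less than $d$ whenever $b_1/b_2$ is at least
\[
F_T(d)=\frac{(d+2)(T-d+2)}{d\,(T+d+4)} .
\]
If $d$ is an integer and $T-d$ is even, the OBR is exactly $F_T(d)$.
\end{theorem}
\begin{proof}
Let $d$ be an integer with $T-d$ even. Using only the values $0$ and $1$, $P_2$ already forces the ratio
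$i(j-i+3)/\bigl((j-i+1)(j+2)\bigr)$ of \cite[Section 3]{CCH}, with $i=(T-d+2)/2$ and $j=(T+d)/2$.
This equals $F_T(d)$, so it remains to prove the first claim.

Put $G_t(d)=0$ for $d\le0$, and for $d>0$ put
\[
G_t(d)=\frac1{1+F_t(d)}=\frac{d\,(t+d+4)}{2(d+1)(t+2)}=\frac12+\frac{d+1}{2(t+2)}-\frac{t+3}{2(t+2)(d+1)} .
\]
This function is increasing and concave in $d\ge0$, nonincreasing in $t$, and equal to $1$ at $d=t+2$.
Let $0<d\le t$. We claim that \eqref{eq:share} holds with $\gamma=G_t(d)$ and $\gamma^\pm=G_{t-1}(d\pm v)$ for every $v\in[0,1]$.
Equivalently, $F_t(d)\,\gamma^+\ge1-\gamma^-$.
By Lemma~\ref{lem:concave}, there are three cases to check.
\begin{itemize}
\item For $v=0$, the claim is $G_{t-1}(d)\ge G_t(d)$.
\item For $v=1\le d$, we have equality:
\[
F_t(d)\,G_{t-1}(d+1)=\frac{(d+1)(t-d+2)}{2d\,(t+1)}=1-G_{t-1}(d-1).
\]
\item For $v=d<1$, we have
\[
F_t(d)\,G_{t-1}(2d)=\frac{d+2}{2d+1}\cdot\frac{(t-d+2)(t+2d+3)}{(t+1)(t+d+4)}\ge1,
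\]
because the two numerators exceed their denominators by $1-d$ and $2-2d^2$.
\end{itemize}
By Lemma~\ref{lem:battle}(i), $P_1$ can thus maintain the following invariant.
With $t$ turns left, her margin $d$ is positive, and either $d>t$ or $b_1\ge F_t(d)\,b_2$.
Once $d>t$, she bids $0$ in all remaining turns.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:values} with equal budgets, $P_1$ can force a deficit less than $\sqrt{T+3}-1$, and $P_2$ can force a deficit of at least $\sqrt{T+3}-3$.
\end{corollary}
\begin{proof}
The function $F_T$ is strictly decreasing and equals $1$ at $d^*=\sqrt{T+3}-1\le T$. This gives the first claim.
Let $d\in[d^*-2,d^*)$ be an integer with $T-d$ even.
If $d\ge1$, then $F_T(d)>1$, so $P_2$ can force a deficit of at least $d$.
Otherwise she announces only the value $0$.
\end{proof}

We now return to the original objective of \cite{CCH}, in which $P_1$ must not finish behind.
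Here small values do help $P_2$, and we can say exactly how much.

\begin{theorem}\label{thm:log}
For first-price auctions with $V=\{0,1,\dots,2^m\}$, the OBR for not finishing behind is at most $m+3$ for every $T$, and tends to $m+3$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Divide all values by $2^m$. The objective becomes a deficit less than $2^{-m}$.

For the lower bound, let $b_2=1$, and let $P_2$ announce $2^{-m},2^{-m+1},\dots,1/2$.
Each value equals the current margin, and after a loss $P_2$ would announce only zeros.
So $P_1$ must pay at least $1$ in each of these $m$ turns, while $P_2$ pays nothing.
The margin is then $1$. With $t$ turns left and $t$ odd, $P_1$ needs a further $F_t(1)$ by Theorem~\ref{thm:values}, and $F_t(1)\to3$. A turn of value $0$ adjusts the parity.

For the upper bound, let $G=\lim_tG_t$, so that $G(d)=d/(2d+2)$ for $d\ge0$.
Let $K$ be zero on $(-\infty,0]$, and let it interpolate linearly between the values $K(2^{-i})=1/(i+4)$ for $i\ge-1$.
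Its slope on $[2^{-i-1},2^{-i}]$ is $2^{i+1}/((i+4)(i+5))$, which increases with $i$. So $K$ is concave on $[0,2]$.
Put $\Gamma=K$ on $(-\infty,1]$ and $\Gamma=G$ on $[1,\infty)$.
We first check that $\Gamma$ dominates both $K$ and $G$.
\begin{itemize}
\item On $[1,2]$, $K$ is a chord of the concave function $G$, so $K\le G$.
\item On $[1/2,1]$, $K$ has slope $1/10<G'(1)=1/8$ and $K(1)=G(1)$, so $K\ge G$.
\item On $[2^{-i-1},2^{-i}]$ with $i\ge1$, we have $K\ge1/(i+5)\ge1/(2+2^{i+1})\ge G$.
\end{itemize}

We claim that \eqref{eq:share} holds with $\gamma=\Gamma(d)$ and $\gamma^\pm=\Gamma(d\pm v)$ for all $d>0$ and $v\in[0,1]$.
For $d\ge1$, it holds with $G$ in place of $\Gamma$, by letting $t\to\infty$ in the proof of Theorem~\ref{thm:values}. This suffices, since $\Gamma\ge G$ with equality at $d$.
For $d<1$, it likewise suffices to treat $K$. By Lemma~\ref{lem:concave}, we only need
\[
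K(2d)-K(d)-K(d)K(2d)\ge0 .
\]
On each interval $[2^{-i-1},2^{-i}]$ with $i\ge0$, both $K(d)$ and $K(2d)$ are affine and increasing.
So the left side is concave there, and it vanishes at both endpoints. This proves the claim.

By Lemma~\ref{lem:battle}(i), $P_1$ can keep her margin $d$ positive and $b_1\ge(1/\Gamma(d)-1)\,b_2$ forever.
The initial ratio that she needs for this is $1/\Gamma(2^{-m})-1=m+3$.
\end{proof}

Enlarging $V$ can only help $P_2$.
Hence, for $V=\{0,1,\dots,R\}$ with $R\ge1$, the limiting OBR lies between $3+\lfloor\log_2R\rfloor$ and $3+\lceil\log_2R\rceil$.

\section{Conclusions and Future Work}
In every bounded score-based contest between two players, the optimal budget ratio and the optimal bids are given by weighted coin tossing, for all payment rules $(\alpha,\tau)\in[0,1]^2$.
The closed forms of \cite{CCH} are instances of this formula.
The same method gives the exact cost of keeping a quota under first-price and all-pay auctions, and a concavity argument carries first-price solutions over to general value sets.

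Several questions remain.
It would be interesting to characterize the bidding games on graphs that admit a counting formula; Proposition~\ref{prop:memory} shows that not all of them do.
We do not know the exact limiting ratio for $V=\{0,1,\dots,R\}$ when $R$ is not a power of two.
Finally, all our guarantees are sure wins.
In all-pay auctions, a player below the OBR may still win with positive probability by randomizing sealed bids, and our weights do not determine that probability.

\end{document}
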